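# Accuracy versus Coverage for Combining Specialists: Tight Bounds in the Infinite-Attribute Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how much coverage a learner that combines specialists must give up to reach a given accuracy. We use the model in which Blum (1997) analyzed Winnow: the pool of specialists is infinite, at most $n$ are awake at a time, and $r$ infallible ones together cover all examples. We show that a learner allowed $k$ mistakes need withhold its prediction at most
$$(k+1)\binom{r+(k+1)(n-1)}{r}^{1/(k+1)}$$
times. For all $n$, $r$ and $k$ this is optimal up to an absolute constant factor and an additive $k+1$, and for $k=0$ we find the exact value. We also show that a cutoff on a weighted vote cannot achieve this tradeoff, and that for each fixed $n$ a polynomial-time algorithm that weights sets of specialists does.

**Keywords:** Specialists, Winnow, Abstention, Mistake bounds, Set-pair inequalities

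## 1. Introduction

A *specialist* is a predictor that may sleep on examples outside its area. Blum (1997) combined specialists with a variant of Winnow (Littlestone, 1988) and proved a bound of $2r\log_{3/2}(3n)$ mistakes, independent of the size of the pool. In his experiments he also let the algorithm withhold its prediction when the vote was close, which raised accuracy at the expense of coverage. The theorem does not cover those experiments. Here we ask what the best tradeoff between accuracy and coverage is in the model of the theorem, and whether a cutoff on the vote attains it.

Such tradeoffs have since been studied in other models. Li et al. (2011) consider learners that may never err. Sayedi et al. (2010) allow $k$ mistakes and show that $(k+1)|H|^{1/(k+1)}$ abstentions suffice for a finite class $H$. Zhang and Chaudhuri (2016) characterize the optimum for any binary class by an extended Littlestone dimension, which must then be evaluated class by class. Demaine and Zadimoghaddam (2013) treat disjunctions over finitely many variables. When the bounds for finite classes are applied to specialists they grow with the pool, as do the relative-entropy bounds of Freund et al. (1997). We know of no earlier determination of the tradeoff for an infinite pool, even for $k=0$.

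We prove three things. The main result is a pair of matching bounds for the whole tradeoff. The upper bound replaces the size of the version space with a quantity from extremal set theory, and the lower bound, which takes most of the work, uses a new construction. We then show that voting algorithms cannot go below order $r$ mistakes with any finite number of abstentions. Last, we give an efficient algorithm that can.

### 1.1. Summary

We say that the learner *passes* when it withholds its prediction. Let $P(n,r,k)$ be the least worst-case number of passes of a learner that never makes more than $k$ mistakes. Throughout the paper,
$$K=k+1,\qquad Z=\binom{r+K(n-1)}{r}^{1/K}.$$
Theorems 1 and 3 show that for an absolute constant $c>0$,
$$cKZ-K\;\le\;P(n,r,k)\;\le\;KZ .$$
So an infinite pool costs what the finite-class formula would charge for a pool of $r+K(n-1)$ specialists. Some special cases are listed in Table 1.

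*Table 1.* The optimal tradeoff in three ranges.

| Range | $P(n,r,k)+K$ |
|---|---|
| $k=0$ | exactly $\binom{n+r-1}{r}$ |
| $r/K$ bounded | $\Theta(K\,n^{r/K})$ |
| $n$ fixed | $\Theta(K(1+r/K)^{n-1})$ |

The last two rows behave quite differently. With $r=1$, allowing one mistake reduces the number of passes from about $n$ to about $\sqrt n$. With $n=3$, the number of passes is $\Theta(r^2)$ for every constant number of mistakes.

## 2. The learning problem

There is an infinite pool of specialists. An *example* lists at most $n$ of them as awake, together with the label that each predicts. The learner sees the example, predicts a label or passes, and is then told the correct label. A *failure* is a mistake or a pass.

A set $R$ of specialists is *consistent* with a sequence of labeled examples if, on each example, some member of $R$ is awake and all awake members of $R$ are correct. The sequence is *legal* if some set of at most $r$ specialists is consistent with it. A *$k$-learner* is a deterministic algorithm that makes at most $k$ mistakes on every legal sequence, and $P(n,r,k)$ is defined over $k$-learners. We assume $n\ge2$, $r\ge1$ and $k\ge 0$.

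Two features of the model should be pointed out.

1. Labels may be arbitrary strings. Our upper bounds hold for any set of labels, and our lower bounds use only 0 and 1.

2. It matters that an infallible specialist is awake on *every* example. Consider instead a disjunction of $r$ attributes in the infinite attribute model (Blum, 1992). An adversary can show one new attribute at a time and declare it relevant whenever the learner predicts "negative". So for disjunctions no finite number of passes brings the mistakes below $r$.

## 3. Description of the algorithms

### 3.1. Set-Pairs: measuring an infinite version space

Let $V$ be the family of sets of at most $r$ specialists that are consistent with the past. This family may be infinite, so we cannot measure progress by its size. We use the following skew form of the theorem of Bollobás (1965).

**Fact** (Frankl, 1982; Kalai, 1984). *Let $(R_1,D_1),\dots,(R_N,D_N)$ be pairs of sets with $|R_i|\le r$ and $|D_i|\le d$. If $D_i\cap R_i=\emptyset$ for all $i$, and $D_i\cap R_j\ne\emptyset$ for all $i<j$, then $N\le\binom{r+d}{r}$.*

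Define $N_h(V)$ to be the greatest length of such a sequence with $d=h(n-1)$ and all $R_i\in V$. Write $\binom{m}{\le h}=\sum_{i\le h}\binom mi$, and let $m_0$ be the largest integer with $\binom{m_0}{\le K}\le Z^K$.

The algorithm Set-Pairs keeps two counters, initially $m=m_0+1$ and $h=K$. Given an example, let $V_y$ consist of the members of $V$ that would remain consistent if the label were $y$. If some label $y$ has $N_h(V_y)\ge\binom{m-1}{\le h}$, the algorithm predicts it. Otherwise it passes. A pass lowers $m$ by one, and a mistake lowers both counters by one.

The counting follows Sayedi et al. (2010) and Zhang and Chaudhuri (2016); the new ingredient is the measure $N_h$. Set pairs are also used to remove dependence on the universe in the method of representative families (see Fomin et al., 2016).

### 3.2. Coalition: weighting sets of specialists

Our second algorithm, Coalition, has a parameter $\lambda>0$. It stores a list of sets $A_1,A_2,\dots$, initially empty, and gives a weight $w_S$ to each nonempty finite set $S$ of specialists. Put
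$$f(A)=\sum_{\emptyset\ne S\subseteq A}w_S,\qquad \|w\|^2=\sum_S\lambda^{-|S|}w_S^2 .$$
The weights are always those that minimize $\|w\|$ subject to $f(A_t)\ge1$ for every stored set.

If the awake specialists agree, Coalition follows them. Otherwise, if the supporters $A$ of some label have $f(A)\ge1/2$, it predicts that label, and if there is no such label it passes. After a pass, it stores the set of specialists that were correct. After a mistake, it deletes the specialists it followed from all stored sets.

The weights need not be listed. By the optimality conditions,
$$w_S=\lambda^{|S|}\sum_{t:\,S\subseteq A_t}\nu_t,\qquad \nu_t\ge0,\qquad \nu_t>0\text{ only if }f(A_t)=1. \tag{1}$$
Hence $f(A)=\sum_t\nu_t\big((1+\lambda)^{|A\cap A_t|}-1\big)$. The $\nu_t$ solve a convex quadratic program with one variable per pass, which takes polynomial time. This kernel is a weighted form of the monotone-conjunction kernel (Khardon et al., 2005). The idea of following a squared norm of degrees while vertices are deleted comes from the hypergraph container lemma of Balogh and Samotij (2020).

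## 4. Theoretical results

### 4.1. The upper bound

**THEOREM 1** *Set-Pairs is a $k$-learner, and it has at most $KZ$ failures on every legal sequence. For $k=0$ it has at most $\binom{n+r-1}{r}-1$.*

**Proof:** We first show that if $h\ge1$, $y\ne y'$ and $V_{y'}\neq\emptyset$, then
$$N_h(V)\ge N_{h-1}(V_{y'})+N_h(V_y). \tag{2}$$
Let $A$ be the set of specialists predicting $y$. Some specialist predicts $y'$, so $|A|\le n-1$. Every member of $V_{y'}$ misses $A$, and every member of $V_y$ meets $A$. Take a longest sequence for $N_{h-1}(V_{y'})$, add $A$ to each of its sets $D_i$, and append a longest sequence for $N_h(V_y)$. The result is a valid sequence for $N_h(V)$, which proves (2).

We claim that $N_h(V)<\binom m{\le h}$ at all times. The Fact gives this at the start. On a legal sequence $V$ is nonempty, so $N_h(V)\ge1$, and therefore $m,h\ge1$ whenever the claim holds. A correct prediction only shrinks $V$. A pass preserves the claim by the rule for passing. If the algorithm predicts $y$ and the label is $y'\neq y$, then (2) gives
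$$N_{h-1}(V_{y'})<\binom m{\le h}-\binom{m-1}{\le h}=\binom{m-1}{\le h-1},$$
so the claim is again preserved.

Since the counters stay positive, there are at most $k$ mistakes and at most $m_0$ failures. Either $m_0<K$, or $(m_0/K)^K\le\binom{m_0}{K}\le Z^K$. In both cases $m_0\le KZ$. For $K=1$ we have $m_0=Z-1$. □

### 4.2. Lower bounds

Our adversaries sweep through ordered forests whose nodes are specialists. The roots of a forest count as siblings. For a set $Y$ of consecutive sibling leaves, the *fringe* of $Y$ consists of the siblings to the right of $Y$ and the siblings to the right of each ancestor of $Y$. We use two properties:

- A root-to-leaf path ending in $Y$ misses the fringe.
- A root-to-leaf path ending to the right of $Y$ meets the fringe and misses $Y$.

**THEOREM 2** *(No mistakes)* $P(n,r,0)=\binom{n+r-1}{r}-1$.

**Proof:** Let $T(m,0)$ be a single leaf. Let $T(m,d)$ be a root whose $m$ subtrees are, from left to right, $T(1,d-1),\dots,T(m,d-1)$. By induction $T(m,d)$ has $\binom{m+d-1}{d}$ leaves. Use the forest obtained by deleting the root of $T(n,r)$. A leaf reached through children numbered $i_1\ge\dots\ge i_r$ has a fringe of size
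$$(n-i_1)+(i_1-i_2)+\dots+(i_{r-1}-i_r)\le n-1.$$

For each leaf but the last, from left to right, let the leaf predict 0 and its fringe predict 1, and give the label 1. The path to the last leaf is consistent with this sequence. At each step, the path to the current leaf is consistent with the past and with the label 0. So both labels are legal, and a 0-learner must pass every time. Theorem 1 gives the matching upper bound. □

**THEOREM 3** *(Any number of mistakes) There is an absolute constant $c>0$ such that $P(n,r,k)\ge cKZ-K$ for all $n,r,k$.*

The proof takes up the next three subsections. We build a tree of sets whose branching is about $Z$, turn it into an adversary that gains a further factor $K$, and then choose the parameters. We write $\gtrsim$ and $\lesssim$ for inequalities that hold up to an absolute positive constant factor.

### 4.3. Schemes

An *$(\alpha,\rho)$-scheme* is an ordered tree of depth $K$ in which each node at depth $h-1$ has $M_h\ge1$ children. Each non-root node $v$ carries a set $A_v$ of at most $\alpha$ specialists, and each leaf $w$ carries a set $R_w$ of at most $\rho$ specialists. We require:

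> If the leaf $w$ is at or below $v$, then $R_w$ misses $A_v$, and $R_w$ meets $A_{v'}$ for every sibling $v'$ to the left of $v$.

The *trivial scheme* is a path with all sets empty.

**LEMMA 1** *For integers $\alpha\ge1$ and $\sigma^*\ge\sigma\ge2$ there is an $(\alpha,\,k\sigma+\sigma^*)$-scheme with*
$$M_h\gtrsim\sqrt{\min(\alpha,\sigma)}\binom{\alpha+\sigma}{\sigma}\quad(h\le k),\qquad M_K\ge\frac12\binom{\alpha+\sigma^*}{\sigma^*}.$$

If each level used its own specialists, $\sigma$ of them in $R_w$, then the Fact would limit its branching to $\binom{\alpha+\sigma}{\sigma}$. That is too small to match Theorem 1. We gain the square root by filling spare places in $A_v$ with specialists borrowed from the next level.

**Proof:** Let $p=\alpha/(\alpha+\sigma-1)$, $q=1-p$ and $\tau=\frac14\sqrt{\alpha/q}$. Since $q\ge1/(2\alpha)$, we have $\tau\le\alpha/2$. Vectors below have nonnegative integer entries and are compared coordinatewise. We write $|z|$ for the sum of the entries, and $(\cdot)^+$ for the coordinatewise positive part.

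*The lists.* For each integer $0\le j\le\tau$ we construct a list $U_j$ of at least $p^{-j}/(2e^2)$ vectors with $\sigma$ coordinates. Each $u\in U_j$ will satisfy $|u|\le j$ and
$$\sum_{u'\text{ before }u}p^{|(u'-u)^+|}\le\frac12. \tag{3}$$

Put $\gamma=\lfloor1/q\rfloor$, $\theta=p^\gamma$ and $t=\lfloor j/\gamma\rfloor$. We have $p^{\gamma-1}\ge(1+q/p)^{-p/q}\ge1/e$, so $\theta\ge p/e$ and $\theta^t\le ep^j$. Also $t\le2q\tau=\frac12\sqrt{(\sigma-1)p}$, so $t\le\sigma$ and $t^2\le\sigma\theta$.

Each vector in the list will be $\gamma$ times the indicator of a $t$-element set $S$ of coordinates. The terms of (3) then have the form $\theta^{|S'\setminus S|}$. For fixed $S'$ and uniformly random $S$,
$$\mathbf E\,\theta^{|S'\setminus S|}=\theta^t\sum_{T\subseteq S'}(1/\theta-1)^{|T|}\Pr[T\subseteq S]\le\theta^t\Big(1+\frac t{\sigma\theta}\Big)^t\le e^2p^j .$$
By averaging, any list of length at most $p^{-j}/(2e^2)$ can be extended by a vector satisfying (3). This gives $U_j$.

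*The tree.* Take disjoint index sets $I_1,\dots,I_k$ of size $\sigma$ and $I_K$ of size $\sigma^*$. The specialists are the pairs $(i,m)$, where $i$ is an index and $m\ge0$ is an integer. Each node $v$ will have a vector $\xi_v$ on all the indices, equal to zero at the root.

A child of a node $v$ at depth $h-1$ is named by a pair $(z,u)$, and its vector is $\xi_v+z+u$. Here $z$ is supported on $I_h$ and must be *allowed at $v$*, as defined below.

- For $h\le k$, take all pairs with $|z|=\alpha-j$ and $u\in U_j$, for $0\le j\le\tau$. The vector $u$ is placed on the first $\sigma$ indices of $I_{h+1}$.
- For $h=K$, take all pairs with $|z|\le\alpha$ and $u=0$.

Order the children by decreasing $|z|$, keeping those with the same $z$ in list order. At the root every vector is allowed. At an internal node named $(z,u)$, a vector $\tilde z$ is allowed if $\tilde z\not\ge(u'-u)^+$ for every $u'$ before $u$ in its list.

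For a node $v$ with parent $\bar v$, and for a leaf $w$, set
$$A_v=\{(i,m):\xi_{\bar v}(i)\le m<\xi_v(i)\},\qquad R_w=\{(i,\xi_w(i)): i\in I_1\cup\dots\cup I_K\}.$$
Then $|A_v|=|z|+|u|\le\alpha$ and $|R_w|=k\sigma+\sigma^*$.

*The requirement.* For $w$ below $\bar v$, the set $R_w$ misses $A_v$ exactly when $\xi_w\ge\xi_v$. This holds if $w$ is at or below $v$. Now let $w$ be at or below the node $v=(z,u)$ of depth $h$, and let $v'=(z',u')$ be a sibling to the left of $v$.

If $z'\ne z$, then $|z'|\ge|z|$ gives $z\not\ge z'$. On $I_h$ we have $\xi_w-\xi_{v'}=z-z'$, so $\xi_w\not\ge\xi_{v'}$.

If $z'=z$, then $h\le k$ and $u'$ precedes $u$. Let $(\tilde z,\tilde u)$ be the next node on the way to $w$. On $I_{h+1}$ we have $\xi_w-\xi_{v'}=u+\tilde z-u'$, and this has a negative entry because $\tilde z$ is allowed. In both cases $R_w$ meets $A_{v'}$.

*The branching.* Consider the vectors with $\sigma'\ge\sigma$ coordinates and a fixed sum $m\le\alpha$. The fraction that dominate a given vector $y$ is zero if $|y|>m$, and otherwise is
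$$\prod_{0\le i<|y|}\frac{m-i}{m-i+\sigma'-1}\le p^{|y|}.$$
By (3), at every internal node at least half the vectors of each sum are allowed. This gives the bound on $M_K$.

For $h\le k$, let $T_j=\binom{\alpha-j+\sigma-1}{\sigma-1}$ be the number of vectors on $I_h$ with sum $\alpha-j$. For $j\le\tau\le\alpha/2$,
$$\frac{T_j\,p^{-j}}{T_0}=\prod_{0\le i<j}\Big(1-\frac{i(\sigma-1)}{\alpha(\alpha-i+\sigma-1)}\Big)\ge1-\frac{j^2q}{\alpha}\ge\frac{15}{16}.$$
So the number of children is at least $\frac12\sum_jT_j|U_j|\gtrsim\tau T_0$. Finally, $T_0\ge q\binom{\alpha+\sigma}{\sigma}$ and $\tau q=\frac14\sqrt{\alpha q}\ge\frac18\sqrt{\min(\alpha,\sigma)}$. Deleting surplus subtrees makes the branching equal within each level. □

### 4.4. From schemes to adversaries

The adversary offers the children of a node in order, and moves down when the learner predicts with one of them. If the learner never does, the adversary explains all those examples cheaply with a specialist from outside the scheme, and offers the same children again.

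We need two versions of this strategy. The first uses few extra awake specialists. The second can spend the budget $r$ in fractional amounts. A *fresh* specialist is one outside the scheme that has not been used before.

**LEMMA 2** *Given an $(n-2,\rho)$-scheme, every $k$-learner can be forced into at least $(r-\rho-k)\min_hM_h$ failures.*

**Proof:** We may assume $r>\rho$. The adversary keeps a node $v$, initially the root, and a set $Q$, initially empty, whose members never wake again. It maintains that $Q\cup R_w$ is consistent for every leaf $w$ at or below $v$. It plays $r-\rho$ *blocks*, each of which adds one member to $Q$.

In a block it takes a fresh $x$ and goes through the children $v'$ of $v$ from left to right. For each, $x$ and $A_{v'}$ predict 1 and a fresh $y$ predicts 0. If the learner predicts 1, the label is 0, $y$ joins $Q$, the adversary moves to $v'$, and the block ends. The scheme requirement shows that the invariant is preserved. Otherwise the label is 1. If the block runs through all the children, then $x$ joins $Q$, which also preserves the invariant.

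The sequence is legal, and every example is a failure. Each move is a mistake, so there are at most $k$ moves. Thus $v$ is never a leaf, and at least $r-\rho-k$ blocks run to completion. □

**LEMMA 3** *Let $b,d\ge1$ and $1\le\Lambda_1,\dots,\Lambda_K\le db$ be integers, and let $\beta=2^b$. Suppose there is an $(\alpha,\rho)$-scheme with $\alpha+(d+1)\beta\le n$, and that $\Lambda_h>b$ whenever $M_h>1$. Then every $k$-learner can be forced into at least*
$$\Big(b(r-\rho)-\sum_h\Lambda_h\Big)\,\min_h M_h2^{\Lambda_h-1}$$
*failures.*

**Proof:** We may assume $r>\rho$. Besides $v$ and $Q$, the adversary now keeps a set $X$ of $2^j$ specialists outside the scheme, with $0\le j\le b$. The invariant is that $Q\cup\{x\}\cup R_w$ is consistent for every $x\in X$ and every leaf $w$ at or below $v$. Define the *credit*
$$\ell=b(r-\rho-|Q|-1)+j .$$
Initially $v$ is the root, $Q$ is empty, and $X$ consists of $\beta$ fresh specialists, so $\ell=b(r-\rho)$. When $v$ has depth $h-1$, the adversary plays a block if $\ell\ge\Lambda_h$ and stops otherwise.

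If $j=0$ at the start of a block, it moves the member of $X$ into $Q$ and refills $X$ with $\beta$ fresh specialists. This preserves the invariant and the credit, so we may assume $j\ge1$. Split $X$ into halves $X_0$ and $X_1$, and put
$$g=\lceil(\Lambda_h-j)/b\rceil,\qquad j'=j-\Lambda_h+bg .$$
Then $0\le g\le d$ and $0\le j'<b$. Moreover $g\ge1$ if $M_h>1$.

The block consists of one *sweep* for each child $v'$ of $v$, from left to right. For each sweep, grow a new complete $\beta$-ary tree of height $g$ from every member of $X_1$, using fresh specialists below the roots. This forest has $2^{j-1+bg}=2^{\Lambda_h-1+j'}$ leaves. Cut them into $2^{\Lambda_h-1}$ groups of $2^{j'}$ consecutive siblings. For each group $Y$, from left to right, present this example:

> $Y$ predicts 0, while $X_0$, $A_{v'}$ and the fringe of $Y$ predict 1.

At most $\alpha+(g+1)\beta\le n$ specialists are awake. The label is 1 unless the learner predicts 1, so every example is a failure. A block can end in two ways.

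First, the learner may predict 1. Then the label is 0. The adversary adds the $g$ ancestors of $Y$ to $Q$, sets $X=Y$, and moves to $v'$. The credit falls by $bg+j-j'=\Lambda_h$. To check the invariant, take a path ending in $Y$ and a leaf $w$ at or below $v'$.

- For the examples before this block, apply the old invariant to the root of the path. The other nodes of the path were asleep.
- If there were earlier sweeps, then $R_w$ meets their sets in the scheme and so covers them correctly. In that case $g\ge1$, so the root of the path woke in them only within a fringe, and was correct.
- On the earlier examples of this sweep, the path meets the fringe and misses the group, and any awake members of $R_w$ predict 1.
- On the last example, the path meets $Y$ and misses the fringe, and $R_w$ misses $A_{v'}$.

Second, all sweeps may be completed, giving $M_h2^{\Lambda_h-1}$ failures. Every member of $X_0$ was awake and correct throughout, and no specialist of the scheme was wrong. The adversary sets $X=X_0$, and the credit falls by one.

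After either ending, $\ell\ge0$ and $j<b$. So $|Q|+1\le r-\rho$, and the sequence is legal. Hence there are at most $k$ moves, and $v$ is never a leaf. When the adversary stops we have $\ell<\Lambda_h$, so more than $b(r-\rho)-\Lambda_1-\dots-\Lambda_h$ blocks have been completed. □

### 4.5. Choosing the parameters

**Proof of Theorem 3:** If $Z$ is at most an absolute constant, the claim holds for small $c$. Otherwise it suffices to force $\gtrsim KZ$ failures, since at most $k$ of them are mistakes. Put
$$a=n-1,\quad s=r/K,\quad\mu=\min(a,s),\quad G=\sqrt{1+\mu},\quad B(t)=\binom{a+t}{a}=\prod_{i=1}^a\Big(1+\frac ti\Big),$$
where $t\ge 0$ is real.

Let $E(x,y)=(x+y)^{x+y}/(x^xy^y)$. By Stirling's formula, for real $x,y>0$ the coefficient $\binom{x+y}{x}$ is within a constant factor of $E(x,y)/\sqrt{1+\min(x,y)}$. Since $E(Ka,Ks)=E(a,s)^K$, we get $Z^K\lesssim E(a,s)^K/G$ and $E(a,s)\lesssim GB(s)$. Thus
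$$Z\lesssim G^{k/K}B(s). \tag{4}$$

*Case 1: $s\le24$.* Here $G\le5$ and $B(s)\le(en)^s$, so $Z\lesssim n^s$. We may therefore assume $n\ge50$. Let $\beta=2^b$ be the largest power of two that is at most $n/25$. Then $Z\lesssim2^{bs}$, so we may also assume $bs\ge2$. Apply Lemma 3 to the trivial scheme with $d=24$ and all $\Lambda_h=\lfloor bs\rfloor-1$. It gives at least $K2^{bs-3}\gtrsim KZ$ failures.

From now on $s>24$. The last level in Lemma 1 lacks the square-root factor, so we give it a larger share of $r$. Specifically, we find reals $s/2\le x\le y\le3s/2$ with
$$kx+y=r,\qquad G\,B(x)\gtrsim Z,\qquad B(y)\gtrsim Z. \tag{5}$$
If $\mu<3$, take $x=y=s$. Otherwise let $L=\sum_{i=1}^a1/(s+i)\ge\mu/(2s)$ and $\Delta=(\ln G)/L$. Then $\Delta/s\le\ln(1+\mu)/\mu\le1/2$, and $\Delta^2L/s\le\ln^2(1+\mu)/(2\mu)\le1$. Since $\ln(1+t)\ge t-t^2$ for $|t|\le1/2$, we have for $|\eta|\le\Delta$
$$\ln\frac{B(s+\eta)}{B(s)}=\sum_{i=1}^a\ln\Big(1+\frac\eta{s+i}\Big)\ge\eta L-\frac{\Delta^2L}{s}\ge\eta L-1 .$$
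By (4), the values $x=s-\Delta/K$ and $y=s+k\Delta/K$ satisfy (5). We will also use that for $t\ge s/4$,
$$(\ln B)'(t)=\sum_{i=1}^a\frac1{t+i}\le\ln(1+4a/s). \tag{6}$$

*Case 2: $s>24$ and $a>2s$.* Let $\beta=2^b$ be the largest power of two that is at most $a/s$. Use Lemma 1 with
$$\alpha=a-5\beta,\qquad\sigma=\lfloor x\rfloor-3,\qquad\sigma^*=\lfloor y\rfloor-3 .$$
All three are at least $s/4$, so $\sqrt{\min(\alpha,\sigma)}\gtrsim G$. Also
$$\binom{\alpha+\sigma}{\sigma}\ge(\alpha/a)^\sigma B(\sigma)\ge(1-5/s)^{3s/2}B(\sigma)\gtrsim B(\sigma),$$
and likewise for $\sigma^*$.

Apply Lemma 3 with $d=4$, with $\Lambda_h=\lfloor b(x-\sigma)\rfloor-1$ for $h\le k$, and with $\Lambda_K=\lfloor b(y-\sigma^*)\rfloor-1$. These lie in $(b,4b]$, and $b(r-\rho)-\sum_h\Lambda_h\ge K$. By (6), for $h\le k$,
$$B(x)\le(9\beta)^{x-\sigma}B(\sigma)\lesssim2^{\Lambda_h}B(\sigma).$$
In the same way $B(y)\lesssim2^{\Lambda_K}B(\sigma^*)$. So (5) gives $M_h2^{\Lambda_h}\gtrsim Z$ for every $h$, and there are $\gtrsim KZ$ failures.

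*Case 3: $s>24$ and $a\le2s$.* If $a=1$, then $Z\lesssim s$, and Lemma 2 with the trivial scheme gives $r-k\gtrsim Ks$ failures. Otherwise let $\eta=\lceil s/(4a)\rceil+1\le s/8+2$, and use Lemma 1 with
$$\alpha=a-1,\qquad\sigma=\lfloor x\rfloor-\eta,\qquad\sigma^*=\lfloor y\rfloor-\eta .$$
Again $\sigma\ge s/4$ and $\sqrt{\min(\alpha,\sigma)}\gtrsim G$. By (6), $\ln(B(x)/B(\sigma))\le(\eta+1)\cdot4a/s\le25$. Hence
$$\binom{\alpha+\sigma}{\sigma}=\frac a{a+\sigma}B(\sigma)\gtrsim\frac as\,B(x),$$
and likewise for $\sigma^*$ and $y$. So (5) gives $M_h\gtrsim(a/s)Z$ for every $h$. Since $r-\rho-k\ge K\eta-k\ge Ks/(4a)$, Lemma 2 gives $\gtrsim KZ$ failures. □

### 4.6. How far can a cutoff on the vote go?

Call a learner a *voting algorithm* if, before each example, it fixes a weight for every specialist and a decision rule that sees only the total weight behind each label. We require only that raising the total behind the predicted label leaves the prediction unchanged. The weights and the rule may depend on the past in any way. Winnow with a cutoff on the winner's share of the vote is one such algorithm.

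**THEOREM 4** *(Voting) Let $t\ge1$ be an integer with $2^t\le n-1$. If a voting algorithm is a $k$-learner and has a finite bound on its passes, then $k\ge t\lfloor r/(t+2)\rfloor$.*

So for $n\ge3$, voting cannot go below $\lfloor r/3\rfloor$ mistakes, and this floor becomes $(1-o(1))r$ as $n$ and $r$ grow.

**Proof:** We force $t$ mistakes using $t+2$ infallible specialists, and then repeat with fresh ones. Start with disjoint fresh sets $X$ and $X'$ of size $2^t$.

Take a fresh $y$, and consider the two examples in which $y$ predicts 0 and one of $X,X'$ predicts 1. If the learner would not predict 1 on one of them, present that example with label 1 and take a new $y$. Such examples are failures, and any one member of $X$ together with any one member of $X'$ covers them all. So there can be only finitely many.

Eventually the learner would predict 1 on both examples. Let $H$ be the union of the heavier half of $X$ and the heavier half of $X'$. Its weight is at least that of the lighter of $X$ and $X'$, so the learner also follows $H$ against $y$. Present this example with label 0, declare $y$ infallible, and remove $H$ from $X$ and $X'$.

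After $t$ repetitions, $X$ and $X'$ are singletons. Their two members and the $t$ declared specialists form a consistent set. □

Weighting sets of specialists removes the floor.

**THEOREM 5** *(Coalitions) Let $k\ge1$ and $\lambda=4^{n-1}r/k$. Then Coalition is a $k$-learner and passes at most $k(1+\lambda)^{n-1}$ times.*

Since $Z\ge\big(1+\frac{r}{K(n-1)}\big)^{n-1}$, for each fixed $n$ this is $O(KZ)$ passes, with time polynomial in $r$ and $k$ per example.

**Proof:** Every stored set contains an infallible specialist. So putting weight 1 on each infallible singleton is feasible, and $\|w\|^2\le r/\lambda=4^{1-n}k$ at all times.

Let $w'$ and $f'$ be the weights and score after a failure, and let $\delta=w'-w$. By (1), $w'$ is nonnegative, so it also satisfies the old constraints. Since $w$ is the point of least norm in that convex set, $\|w'\|^2\ge\|w\|^2+\|\delta\|^2$.

After a pass, the new set $A$ has $|A|\le n-1$ and $f'(A)-f(A)\ge1/2$. By Cauchy–Schwarz, $\|\delta\|^2\ge\frac14(1+\lambda)^{1-n}$. This gives the bound on passes.

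Now suppose the algorithm wrongly followed $A$. Then $|A|\le n-1$ and $f(A)\ge1/2$, so some nonempty $S\subseteq A$ has $w_S\ge2^{-n}$. For each old stored set $A_t\supseteq S$ with $\nu_t>0$, we have $f'(A_t\setminus A)\ge1=f(A_t)$. Therefore
$$\sum_{\emptyset\ne T\subseteq A_t\setminus A}\delta_T\;\ge\;f(A_t)-f(A_t\setminus A)\;\ge\;w_S+\sum_{\emptyset\ne T\subseteq A_t\setminus A}w_{S\cup T}.$$
Multiply by $\lambda^{|S|}\nu_t$ and sum over these $t$. By (1), with $T$ ranging over nonempty sets disjoint from $A$,
$$\sum_T\lambda^{-|T|}\big(w_{S\cup T}\,\delta_T-w_{S\cup T}^2\big)\ge w_S^2 .$$
Each bracket is at most $\delta_T^2/4$. So $\|\delta\|^2\ge4w_S^2\ge4^{1-n}$, and there are at most $k$ mistakes. □

## 5. Summary and conclusions

When a few infallible specialists cover all examples, any level of accuracy can be reached with finitely many passes, however large the pool. We have determined the number needed, for all $n$, $r$ and $k$, up to an absolute constant factor and an additive $k+1$. A cutoff on a weighted vote stops helping at order $r$ mistakes. To go lower, a learner must be able to trust two groups of specialists without trusting a group assembled from half of each.

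Several questions remain open. We have no efficient implementation of Set-Pairs, and the constant in the bound for Coalition grows quickly with $n$. We have not treated randomized learners or noise. Finally, the lower bounds let the adversary choose the awake sets freely, as the model permits. Specialists built from pairs of feature values, as in the calendar application, have more structure and may admit a better tradeoff.

## References

Balogh, J. and Samotij, W. (2020). An efficient container lemma. *Discrete Analysis*. arXiv:1910.09208.

Blum, A. (1992). Learning boolean functions in an infinite attribute space. *Machine Learning*, 9:373–386.

Blum, A. (1997). Empirical support for Winnow and Weighted-Majority algorithms: Results on a calendar scheduling domain. *Machine Learning*, 26:5–23.

Bollobás, B. (1965). On generalized graphs. *Acta Mathematica Academiae Scientiarum Hungaricae*, 16:447–452.

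Demaine, E. and Zadimoghaddam, M. (2013). Learning disjunctions: Near-optimal trade-off between mistakes and "I don't know"s. In *Proceedings of the ACM-SIAM Symposium on Discrete Algorithms*.

Fomin, F., Lokshtanov, D., Panolan, F., and Saurabh, S. (2016). Efficient computation of representative families with applications in parameterized and exact algorithms. *Journal of the ACM*, 63(4).

Frankl, P. (1982). An extremal problem for two families of sets. *European Journal of Combinatorics*, 3:125–127.

Freund, Y., Schapire, R., Singer, Y., and Warmuth, M. (1997). Using and combining predictors that specialize. In *Proceedings of the ACM Symposium on Theory of Computing*, pages 334–343.

Kalai, G. (1984). Intersection patterns of convex sets. *Israel Journal of Mathematics*, 48:161–174.

Khardon, R., Roth, D., and Servedio, R. (2005). Efficiency versus convergence of Boolean kernels for on-line learning algorithms. *Journal of Artificial Intelligence Research*, 24:341–356.

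Li, L., Littman, M., Walsh, T., and Strehl, A. (2011). Knows what it knows: A framework for self-aware learning. *Machine Learning*, 82:399–443.

Littlestone, N. (1988). Learning quickly when irrelevant attributes abound: A new linear-threshold algorithm. *Machine Learning*, 2:285–318.

Sayedi, A., Zadimoghaddam, M., and Blum, A. (2010). Trading off mistakes and don't-know predictions. In *Advances in Neural Information Processing Systems 23*.

Zhang, C. and Chaudhuri, K. (2016). The extended Littlestone's dimension for learning with mistakes and abstentions. In *Proceedings of the Conference on Learning Theory*. arXiv:1604.06162.
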